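\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{\bfseries Arbitrarily weak asynchrony can destroy noise-induced synchronization in large populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small bounded noise drives the synchronous Hegselmann-Krause (HK) model into one permanent cluster, whatever the number of agents. For the stochastic asynchronous model, synchronization in mean has been obtained when the noise is small in terms of the number of agents. We show that synchronization can fail when the noise is fixed and the population is large. Let opinions be truncated to $[0,1]$, let the noise be uniform on $[-\delta,\delta]$, and let each agent miss each round independently with probability $p$. For every confidence threshold $\epsilon\in(1/6,1/5)$ we find an open set of amplitudes $\delta$, accumulating at $0$, with the following property. There is $\eta=\eta(\epsilon,\delta)>0$ such that, for every sufficiently small $p>0$, the long-run probability that an interval of length $\epsilon$ contains a fraction $1-\eta$ of the opinions decays exponentially in the number of agents. This holds from every initial state, including consensus. Since $\eta$ does not depend on $p$, the large-population behavior is discontinuous at $p=0$. Synchronized states are in fact exponentially less likely than states with one camp near $\epsilon$ and another near $1-\epsilon$.
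\end{abstract}

\textbf{Keywords}: Noise-induced synchronization, polarization, asynchronous, bounded confidence, large deviations

\section{Introduction}

Without noise, the bounded confidence models of Hegselmann and Krause (HK) \cite{HK} and of Deffuant and Weisbuch (DW) \cite{DW} often end in several clusters. Su, Chen and Hong \cite{SCH} proved that noise removes this fragmentation from the HK model. Under non-degenerate, zero-mean i.i.d.\ noise of amplitude at most half the confidence threshold, all agents almost surely become neighbors and remain so. The condition does not involve the number $n$ of agents. Later work treated unbounded and higher-dimensional opinion spaces \cite{Full,High}, heterogeneous thresholds \cite{Het}, and noise as a means of control \cite{Control}.

In the HK model every agent takes part in every round. Su, Wang, Chen and Shen \cite{SWCS} introduced a model in which only a random set of agents communicates. They showed that almost sure quasi-synchronization is then lost, and they obtained quasi-synchronization in mean below a noise amplitude that tends to zero as $n$ grows. This leaves open the case that matters for a large society: does noise of a fixed small amplitude still synchronize the agents when $n$ is large? A few agents will always have been silent for a long time, so the question concerns the bulk of the population and not its two most extreme members.

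Earlier studies suggest a positive answer. Under weak local noise, clusters are found to wander and merge until one is left \cite{PTH11,GPY,WLEC}; the role of the boundary in the continuous-time model is examined in \cite{GGSP}. Lasting diversity has been obtained by adding further ingredients, such as long opinion jumps \cite{PTH13}, noise that grows with the number of like-minded agents \cite{MFH}, or heterogeneous prejudices \cite{Frag}.

We prove that the answer can be negative, with identical agents, uniform noise and the usual HK average. Each agent misses a round with probability $p$. For $\epsilon\in(1/6,1/5)$, for noise amplitudes in certain intervals accumulating at zero, and for all small $p>0$, a large population is almost never close to synchronization in the long run. The fraction of dissenting agents is bounded below independently of $p$, although it is zero when $p=0$. The result describes the stationary law, so it applies also to a population that starts in consensus.

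Two effects cause this. First, an agent who has drifted to the edge of confidence jumps back to its cluster without pulling all of the cluster toward itself. These unreciprocated jumps cancel between the two sides of a free cluster. A nearby boundary shortens them on one side, and as a result it \emph{attracts} the cluster and holds it at distance about $\epsilon$. Second, two distant clusters exchange agents, and at suitable distances the smaller one gains. A tiny cluster can therefore be grown into a second camp by a fluctuation that is much more likely than any fluctuation that pulls a camp off the boundary. We compare the two by large deviations, in the spirit of Freidlin and Wentzell \cite{FW} and of Ellison's radius-coradius argument \cite{Ellison}.

Section \ref{sec:model} gives the model and two tools. Section \ref{sec:main} states and proves the results, and Section \ref{sec:concl} discusses what remains open.

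\section{Model description and preliminaries}\label{sec:model}

Let $\mathcal V=\{1,\dots,n\}$ and let $x_i(t)\in[0,1]$ be the opinion of agent $i$. At each time an agent is \emph{idle} with probability $p$ and \emph{active} otherwise. Write $\mathcal U(t)$ for the set of active agents and $(\cdot)_I$ for the projection onto an interval $I$. The dynamics is
\begin{equation}\label{model}
\begin{split}
y_i(t+1)&=\begin{cases}
\text{mean of }x_j(t)\text{ over }j\in\mathcal U(t)\text{ with }|x_j(t)-x_i(t)|\le\epsilon,& i\in\mathcal U(t),\\
x_i(t),& i\notin\mathcal U(t),
\end{cases}\\
x_i(t+1)&=\big(y_i(t+1)+\xi_i(t+1)\big)_{[0,1]}.
\end{split}
\end{equation}
The noises are uniform on $[-\delta,\delta]$, and all noises and activities are independent. This is the model of \cite{SWCS} with a binomial number of communicating agents and the HK choice of inertial coefficients. For $p=0$ it is the model of \cite{SCH}.

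If all noises are below $-\delta/2$ for $\lceil2/\delta\rceil$ steps, all opinions become $0$. By Doeblin's theorem, the law of $x(t)$ therefore converges in total variation, from every initial state, to a unique stationary law $\pi$.

\begin{defn}
A state is \emph{$\eta$-synchronized} if some closed interval of length $\epsilon$ contains at least $(1-\eta)n$ opinions. It is \emph{$\eta$-polarized} if more than $\eta n$ opinions lie within $4\delta$ of $\epsilon$ and more than $\eta n$ lie within $4\delta$ of $1-\epsilon$.
\end{defn}

\begin{defn}
A positive integer $k$ is \emph{admissible} if $2N<k/\epsilon<2N+1$ for an integer $N$.
\end{defn}

For $\epsilon\in(1/6,1/5)$ the number $1/(2\epsilon)$ is irrational or has denominator at least $3$. Its multiples thus fall in $(0,1/2)$ modulo $1$ infinitely often, so there are infinitely many admissible $k$.

\paragraph{Units.} In all lemmas and proofs $\delta=\epsilon/(k+\theta)$, with $k$ admissible and $\theta>0$, and opinions are measured in units of $\delta$. The noise is then uniform on $[-1,1]$, the threshold is $\rho=k+\theta$, and opinions lie in $I=[0,\Lambda]$ with $\Lambda=\rho/\epsilon$. We call $0$ and $\Lambda$ the \emph{walls}, and $[x-\rho,x+\rho]$ the \emph{window} of $x$. We take $k$ large and then $\theta$ small, so that
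\begin{equation}\label{par}
5k+1000<\Lambda<6k-1000,\qquad \theta<\frac1{4k},\qquad \theta<2N+1-\Lambda<1-2\theta .
\end{equation}
One more upper bound on $\theta$ is imposed in Lemma \ref{lem:grow}. Put $J=40k$ and $\gamma=\theta/(100k)$. Positive constants $C,c$ depend only on $\epsilon,k,\theta$. We choose $\eta$ small in terms of these, then $p$ small, then $n$ large. The symbol $o(1)$ refers to $p\to0$.

\paragraph{Flows.} A \emph{flow} of length $T$ is a joint law $Q$ of an initial value $Y_0\in I$, noises $\xi_t\in[-1,1]$ and activities $a_t\in\{0,1\}$, $0\le t<T$. It determines
\[
X_t=(Y_t+\xi_t)_I,\qquad T_t(x)=\E_Q\big[X_t\mid a_t=1,\ |X_t-x|\le\rho\big],\qquad
Y_{t+1}=a_tT_t(X_t)+(1-a_t)X_t .
\]
The map $T_t$ is nondecreasing wherever the conditioning event has positive probability; elsewhere put $T_t(x)=x$. We call sample points \emph{agents} and probabilities \emph{masses}.

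The \emph{natural} law of the noises and activities is the one in \eqref{model}. The \emph{cost} of $Q$ is its relative entropy with respect to the natural flow with the same initial law. By the chain rule it is a sum of costs of single steps. Flows may be described with auxiliary randomness, since forgetting it can only lower the cost. A \emph{tilt} $v$ replaces the noise density by the density proportional to $e^{\beta\xi}$ with mean $v$. For small $v$ it costs at most $Cv^2$ per unit mass and step.

\begin{lem}\label{lem:ldp}
Fix $T$ and $H>0$, a compact set $\mathcal K$ of laws on $I$, and an open set $\mathcal O$ of sequences of $T+1$ laws, in the weak topology. Let $\mathcal A$ be the event that the empirical laws of $y(0),\dots,y(T)$ form a sequence in $\mathcal O$. For all large $n$ and all $y(0)$ with empirical law in $\mathcal K$:
\begin{enumerate}
\item[(a)] if from every law in $\mathcal K$ some flow of cost less than $H$ has the laws of $Y_0,\dots,Y_T$ in $\mathcal O$, then $\mathbb P\{\mathcal A\}\ge e^{-Hn}$;
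\item[(b)] if every flow from $\mathcal K$ of cost at most $H$ has these laws in $\mathcal O$, then $\mathbb P\{\mathcal A\}\ge1-e^{-Hn}$.
\end{enumerate}
\end{lem}

The proof is in the Appendix. The next lemma turns distance from a cluster into a number of idle steps. We use it together with the fact that, naturally, an agent is idle at least $d$ times in $J$ steps with probability at most $2^Jp^d$.

\begin{lem}\label{lem:count}
Let $\omega\le1/2$ and suppose that $D_t\in[0,\Lambda]$ satisfies
\begin{equation}\label{rec}
D_{t+1}\le D_t+1+\omega\ \text{ if }a_t=0,\qquad D_{t+1}\le(D_t-3)_++\omega\ \text{ if }a_t=1 .
\end{equation}
Call $t$ a \emph{return} if $D_t\le\omega$. Any $J/2$ consecutive steps, at most $\Lambda$ of them idle, contain a return at a time that depends only on the activities. After $d$ idle steps since a return, $D_t\le d+(d+1)\omega$. If these were not the last $d$ steps, the bound is smaller by $1$.
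\end{lem}

\begin{proof}
Run \eqref{rec} with equality, starting from $\Lambda$. Before the first return, an active step subtracts at least $5/2$ and an idle step adds at most $3/2$. So a return occurs within $2\Lambda+1$ steps. The other statements follow by induction, because an active step after at least one idle step lowers the bound by at least $1$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\epsilon\in(1/6,1/5)$. For every sufficiently large admissible $k$ there is $\delta_k<\epsilon/k$ such that the following holds for each $\delta\in(\delta_k,\epsilon/k)$. There are $\eta,p_0,c>0$, depending only on $\epsilon$ and $\delta$, such that for all $p\in(0,p_0)$ and all $n\ge n_0(\epsilon,\delta,p)$ the system \eqref{model} satisfies
\[
\pi\{\eta\text{-synchronized}\}\le e^{-cp^{k-1}n}\,\pi\{\eta\text{-polarized}\}.
\]
In particular, $\lim_{t\to\infty}\mathbb P\{x(t)\text{ is }\eta\text{-synchronized}\}\le e^{-cp^{k-1}n}$ for every initial state.
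\end{thm}

Let $\Delta(t)$ be the least fraction of agents that must be removed so that the remaining ones are all within the confidence threshold of each other at time $t$.

\begin{cor}\label{cor}
For $\epsilon,\delta,\eta$ as in Theorem \ref{thm:main} and any initial states,
\[
\lim_{p\to0}\lim_{t\to\infty}\E\,\Delta(t)=0\ \text{ for each }n,\qquad\text{but}\qquad
\liminf_{p\to0^+}\liminf_{n\to\infty}\lim_{t\to\infty}\E\,\Delta(t)\ge\eta .
\]
\end{cor}

We will show that leaving a state with two camps costs at least $cp^{k-1}$, whereas reaching it from any $\eta$-synchronized state costs at most $(C\eta+o(1))p^{k-1}$. The first task is to remove the minority of such a state, about which nothing is known.

\subsection{Removing an arbitrary minority}

Put $\omega=4\Lambda\eta$. Let $\mathcal S$ be the compact set of laws giving mass at least $1-2\eta$ to some closed interval of length $\omega$.

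\begin{lem}\label{lem:major}
Consider a flow from $\mathcal S$ with natural activities and tilts of size at most $p$. For $t\le p^{1/2-k}$ there are points $A_t$ such that:
\begin{enumerate}
\item[(i)] the \emph{core} $\{|Y_t-A_t|\le\omega\}$ has mass at least $1-3\eta$;
\item[(ii)] $|T_t(x)-A_{t+1}|\le\omega$ if $|x-A_t|\le k-2$, and $|T_t(x)-A_t|\le3/2$ if $|x-A_t|\le k+\theta/2$;
\item[(iii)] $|A_t-A_s|\le2$ if $|t-s|\le4J$, and for $t\ge C$ the point $A_t$ is at least $1-\gamma/4$ from the walls.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A_{t+1}$ be the mean of $X_t$ over the core, and assume (i) up to time $t$. In the two cases of (ii), the window contains the whole core, or a part of it of mass at least $0.4$. This gives (ii). Moreover $A_{t+1}$ is within $2\omega$ of $\E(A_t+\xi)_I$ with $\xi$ uniform. Up to this error, the distance $\zeta$ to the nearest wall changes by $(1-\zeta)_+^2/4$. This gives (iii) for small $\eta$.

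Hence $D_t=|Y_t-A_t|$ obeys \eqref{rec}, with error $3\omega$, as long as the agent has been idle at most $k-1$ times since it left the core. Two consecutive active steps then bring it back to the core. The mass outside the core at time $t+1$ is thus at most $2\eta+Jp+C(t+1)p^k\le3\eta$.
\end{proof}

\begin{lem}\label{lem:sweep}
From every law in $\mathcal S$ there is a flow as in Lemma \ref{lem:major}, of length at most $Cp^{1-k}$ and cost at most $C\eta p^{k-1}$, whose last $J$ steps satisfy
\begin{equation}\label{back}
|T_t(x)-A_t|\le|x-A_t|-4\qquad\text{for all }x\in I\text{ with }|x-A_t|>k .
\end{equation}
\end{lem}

\begin{proof}
The \emph{anchor} of an agent is the value it received at its last active step (initially $Y_0$). Its \emph{age} is the number of idle steps since then. Let $v=Kp^{k-1}$, with $K$ a large constant. An agent whose anchor $y$ was set at time $s$ uses the tilt $-v$ if $y>A_s+1$, the tilt $v$ if $y<A_s-1$, and no tilt otherwise. Over $C/v$ steps this costs at most $C\eta v$. By symmetry it suffices to treat $x>A_t$.

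Let $f_t$ be the law of $X_t$ and $\nu_{t+1}$ the law of $T_t(X_t)$. At time $t$ the agents of age $j<t$ have mass $(1-p)p^j$ and anchor law $\nu_{t-j}$, and they have made $j+1$ truncated noise steps from their anchors. Put $\lambda=0.9\log(1/p)$ and define
\[
e^{\lambda Z_t}=\max_{a\in\mathbb R}\ \lambda e^{\lambda a}\!\int(y-a)_+\,d\nu_t(y),\qquad M_t=\max_{t-3J\le s\le t}Z_s .
\]
Then $-1\le Z_t\le\Lambda$ and $\nu_t[u,\infty)\le e^{1+\lambda(Z_t-u)}$ for all $u$. We claim that for $t>3J$
\begin{equation}\label{claim}
M_t>A_t+4\quad\Longrightarrow\quad Z_{t+1}\le M_t-v/2 .
\end{equation}

We may assume $Z_{t+1}\ge M_t-1/\lambda$. Let $a$ be a maximizer at time $t+1$, and put $w=e^{\lambda(Z_{t+1}-a)}$. The right derivative at $a$ gives $w\le\nu_{t+1}(a,\infty)\le1$. Also $w\ge p^{6k}$, so ages $j\ge J$ are negligible in all estimates below. Summing over ages gives, for all real $u$,
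\begin{equation}\label{tails}
\nu_s[a+u,\infty)\le Cwe^{-\lambda u},\qquad f_s[a+1+u,\infty)\le Cwe^{-\lambda u}.
\end{equation}
The first bound holds for $t-3J\le s\le t+1$ and the second for $t-2J\le s\le t$. In particular $T_t(x)>a$ for some $x\le a+1+C/\lambda$. Since $a\ge Z_{t+1}>A_t+3$, Lemma \ref{lem:major}(ii) forces $a\ge A_t+k-1+\theta/3$.

For integers $j,d\ge0$ with $j+d\le k-2$, and for $x\le a+1+d+\gamma$, we have
\begin{equation}\label{cohort}
\E\big[X_s\mid\text{anchor }y,\ \text{age }j,\ |X_s-x|\le\rho\big]\le\max(y-v,\,a-\gamma).
\end{equation}
Indeed, if $y\ge a-2\gamma$, the tilt is $-v$ and the agent can reach neither the left wall nor the left end of the window. The right wall and the right end of the window only lower the mean. If $y<a-2\gamma$, compare with the anchor $a-2\gamma$ under the same noise law. The truncated step with a log-concave density is a totally positive kernel of order two, and so are its powers \cite{Karlin}. Hence $\E[X_s\mid X_s\ge x-\rho]$ is nondecreasing in the anchor.

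\emph{Step 1: a cluster of mass comparable to $w$ has been sitting at $a$.} We show that for $t-2J\le s\le t$
\begin{equation}\label{sit}
\nu_s[a-C/\lambda,\,a+C/\lambda]\ge cw,\qquad f_s[a+1-\rho+\gamma,\infty)\le Cw .
\end{equation}
Call an agent \emph{low} if it has age at most $k-2$ and anchor below $a-\gamma$, or if it is older and its position is below $a-\gamma$. Let $W(x)$ be the $f_s$-mass of the window of $x$, and $W_{\rm low}(x)$ its low part. By \eqref{tails}, the older agents that are not low have mass at most $Cw\sum_{j\ge k-1}p^je^{\lambda(j+2)}\le pw$.

Suppose that $\nu_{s+1}[a',\infty)\ge cw$ with $a'=a-O(1/\lambda)$, which is true for $s=t$. Let $x\le a+1+\gamma$ satisfy $T_s(x)\ge a'$. In its window, replace the position of each agent of age at most $k-2$ by $\max(y,a-\gamma)$, where $y$ is the anchor. By \eqref{cohort} the mean remains at least $a'$. For $a''=a-O(1/\lambda)$, the integral of the positive part of the new values minus $a''$ is at most
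\begin{equation}\label{pos}
\int(y-a'')_+\,d\nu_s+Cpw\le Cw/\lambda .
\end{equation}
For $a''=a'$ the negative part is no larger. Together with \eqref{tails} this gives
\begin{equation}\label{window}
W(x)\le Cw,\qquad W_{\rm low}(x)\le Cw/\lambda .
\end{equation}
By \eqref{tails} and monotonicity, $x=a+1+\gamma$ is such a point. This proves the second part of \eqref{sit}. There is also such a point with $W(x)\ge cw$, since $\{T_s\ge a'\}$ has mass at least $cw$ below $a+1+\gamma$. For this point and $a''=a'-1/\lambda$, the left side of \eqref{pos} is at least $cw/\lambda$. By \eqref{tails} and the Cauchy--Schwarz inequality, $\nu_s[a'',\infty)\ge cw$. Backward induction over $2J$ steps, with \eqref{tails}, proves \eqref{sit}.

\emph{Step 2: the right tail of this cluster.} Let $t-J\le s\le t$. The window of $a+k-1+\gamma$ has mass at least $cw$. In the integral of $X_s-a$ over this window, age $0$ contributes at most $Cw/\lambda$ by \eqref{cohort}. The other ages contribute at most $Cpw$ by \eqref{sit}. Hence
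\begin{equation}\label{land}
T_s(x)\le a+C/\lambda\qquad\text{for }x\le a+k-1+\gamma .
\end{equation}
For larger $x\in I$ put $u=(x-\rho-a)_+\le5k$. Agents anchored near $a$ with age $\lceil u\rceil$ give the window a mass at least $cwp^{u+1}$. By \eqref{tails}, $T_s(x)\le a+u/0.9+4\le x-4$.

Thus $(Y_s-a)_+$ obeys \eqref{rec} with error $C/\lambda$. Apply Lemma \ref{lem:count} from the first time in $[t-J,t]$ at which $X_s>a$. That time is either $t-J$ or a return, and each of its values has mass at most $Cw$. We obtain
\begin{equation}\label{fine}
f_s(a+d+\gamma,\infty)\le Cwp^d\qquad(d=0,\dots,k-1,\ \ t-k\le s\le t).
\end{equation}

\emph{Step 3: proof of \eqref{claim}.} We work at time $t$. With $S=\{T_t>a\}$ we have $w/\lambda=\int_S(T_t-a)\,df_t$. Put
\[
E=\sum_{j\le k-2}(1-p)p^j\int(y-v-a)_+\,d\nu_{t-j}\le\lambda^{-1}e^{\lambda(M_t-a-v)} .
\]
For $j\le k-1$, the agents of age at least $j$ lying above $a-\gamma$ have mass at most $Cwp^j$, by \eqref{sit} at time $t-j$. Use this for $j=k-1-d$, and use \eqref{cohort} for younger agents. For $x\le a+1+d+\gamma$ and $0\le d\le k-2$ we get
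\begin{equation}\label{key}
W(x)\big(T_t(x)-a\big)\le E-\gamma W_{\rm low}(x)+Cwp^{k-1-d}.
\end{equation}

Call an agent \emph{central} if its age is at most $k-2$ and its anchor is within $\gamma$ of $a$. The central mass $m$ is comparable to $w$, and age $j$ accounts for at most $Cwp^j$ of it. Let $U(x)$ be the central mass outside the window of $x$. Two central agents more than $\rho$ apart have ages summing to at least $k-1$. So the integral of $U$ over the central agents is at most $Cw^2p^{k-1}$.

Discard from $S$ the agents above $a+k-1+\gamma$, those that are neither low nor central, and the central ones with $U>m/2$. By \eqref{land}, \eqref{fine} and the bounds just given, their mass is at most $Cwp^{k-1}$. Let $S_{\rm c}$ and $S_{\rm low}$ be the remaining central and low agents. Divide \eqref{key} by $W\ge m-U$, take $d$ equal to the age, and integrate:
\begin{equation}\label{central}
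\int_{S_{\rm c}}(T_t-a)\le E+Cwp^{k-1}-\gamma\int_{S_{\rm c}}\frac{W_{\rm low}}{W}.
\end{equation}

Each agent of $S_{\rm low}$ lies in the windows of a mass $cw$ of agents of $S_{\rm c}$ located below $a+1+\gamma$. To see this, note that its position $x'$ exceeds $a-\rho$ and that $T_t$ is monotone. If $x'\le a-1/2$, take the central agents in $[a-1/2,a]$. If $x'>a-1/2$, take those of $S_{\rm c}$ in $[a-1/2,a+1+\gamma]$. These have mass at least $cw$: either $S$ contains $[a-1/2,a]$, or $S$ lies above $a-1/2$, and then \eqref{window} and \eqref{fine} show that all but $o(w)$ of its mass qualifies.

By Fubini's theorem and \eqref{window}, the last integral in \eqref{central} is at least $c$ times the mass of $S_{\rm low}$. On $S_{\rm low}$ we have $T_t-a\le C/\lambda=o(1)$, so the last term of \eqref{central} absorbs the contribution of $S_{\rm low}$. Hence $w/\lambda\le E+Cwp^{k-1}$, which gives
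\[
e^{\lambda Z_{t+1}}(1-C\lambda p^{k-1})\le e^{\lambda(M_t-v)} .
\]
The tilts change densities by a factor $1+o(1)$, so $C$ does not depend on $K$. A large $K$ gives \eqref{claim}.

\emph{Step 4: conclusion.} By \eqref{claim}, $M_t\le A_t+4$ at some time $t\le C/v$. Then
\begin{equation}\label{clean}
\nu_s[A_s+10+u,\infty)\le p^{0.9u}\qquad(u\ge0,\ t-3J\le s\le t).
\end{equation}
Let $t-J\le s\le t$, $x>A_s+k$ and $u=(x-\rho-A_s)_+\le5k$. Idle agents from the core give the window of $x$ a mass at least $cp^{u+4}$. Summing \eqref{clean} over ages gives $T_s(x)\le A_s+u/0.9+25\le x-4$, which is \eqref{back}. By Lemma \ref{lem:count}, $\nu_{t+1}[A_{t+1}+10+u,\infty)\le Cp^{u+5}$. So \eqref{clean} holds at time $t+1$, and by induction \eqref{back} holds until the end of the flow.
\end{proof}

\begin{defn}
A law is \emph{prepared} if it equals $\mu_1+\mu_2+\mu_*$, where each $\mu_i$ has mass $m_i$ and mean $z_i$, is carried by $\{|y-z_i|\le k-1+\gamma\}$, and satisfies
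\[
\mu_i\{|y-z_i|>d+\gamma\}\le m_ip^{d+1/2}\qquad(d=0,\dots,k-2).
\]
We call $\mu_*$ the \emph{remainder}. If $\mu_2=0$ there is one cluster.
\end{defn}

\begin{lem}\label{lem:reset}
Suppose that in the last $J$ steps of a flow the activities are natural, the conclusions of Lemma \ref{lem:major} hold, and so does \eqref{back}. In $C$ further steps, at cost $o(p^{k-1})$, one can reach a prepared law with one cluster, no remainder, and $|z_1-A_t|\le\gamma/4$. One can also arrange a second cluster of mass $p^k$ within distance $2$ of any point of $I$ that is at least $3k$ from $A_t$.
\end{lem}

\begin{proof}
The agents idle at least $k$ times in those $J$ steps have mass $O(p^k)$. Keep them idle for $\lceil3\Lambda\rceil$ steps, and restrict their noises to $[1/2,1]$ or $[-1,-1/2]$ so as to bring them within $2$ of the core. Force any other agent to be active once it has been idle $k-1$ times in all. The cost is $O(p^k\log(1/p))$. The proof of Lemma \ref{lem:major} still applies to these other agents, and Lemma \ref{lem:count} gives the required tails. For the second cluster, steer a randomly chosen mass $p^k$ to the given point in the same way, and make it active at the last step. These agents see only each other, so they receive a common value.
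\end{proof}

\subsection{Motion of one or two clusters}

We now start from a prepared law and reset time to $0$. Agents from $\mu_i$ get label $i$, and those from $\mu_*$ get label $1$. Let $m_i=m_i(t)$ and $z_i=z_i(t)$ be the mass of label $i$ and its mean value of $Y_t$. Let $\zeta_i$ be the distance from $z_i$ to the nearest wall. An agent \emph{visits} cluster $i$ when $|X_t-z_i|\le4$, and it then takes label $i$.

For two clusters define $r_1,r_2,g$ by
\[
r_1+r_2=|z_2-z_1|,\qquad m_1p^{r_1}=m_2p^{r_2}=p^g .
\]
The \emph{border} is the interval of radius $10$ about the point at distances $r_1,r_2$ from the two centers. An agent becomes a \emph{stray} on entering the border, and remains one until its next visit. Agents from $\mu_*$ start as strays. The other agents with label $i$ are the \emph{members} of cluster $i$. Let $\sigma_t$ be the mass of strays. With one cluster there is no border and there are no strays.

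A flow is followed only as long as
\begin{equation}\label{sep}
\zeta_1\ge1-\gamma\ \ \text{(one cluster)},\qquad \zeta_i\ge k-2\ \text{ and }\ r_i\ge k+95\ \ \text{(two clusters)} .
\end{equation}
We need two kinds of flows.
\begin{itemize}
\item A \emph{gentle} flow has no remainder, natural activities, and tilts of size at most $p^{k-2}$.
\item A \emph{cheap} flow is any flow with cost $H\le h$ and remainder of mass at most $h$, where $h\le p^{k-1}$. Its two clusters lie within $k$ of opposite walls, and their masses are at least a constant $m_*$ fixed below. By \eqref{par}, $g\le2k-490$.
\end{itemize}
For a cheap flow, let $Q^t$ be obtained by resampling the steps in $[t-J,t]$ from the natural law, with the maps $T_s$, centers and borders unchanged. Let $h_t$ be the cost of these steps, so that $\sum_th_t\le CH$. Relative entropy dominates squared Hellinger distance, so for events $B$ up to time $t$ we have $|\sqrt{Q(B)}-\sqrt{Q^t(B)}|\le\sqrt{h_t}$. Thus
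\begin{equation}\label{hell}
\tfrac12Q^t(B)-h_t\le Q(B)\le2Q^t(B)+2h_t,\qquad|Q(B)-Q^t(B)|\le2\sqrt{h_t}.
\end{equation}
For gentle flows put $Q^t=Q$, and read $H=h=h_t=0$ in all error terms.

\begin{lem}\label{lem:shape}
A gentle or cheap flow has the following properties.
\begin{enumerate}
\item[(i)] The centers move by at most $\gamma$ per step. If $x\in I$ is on the side of the border containing $z_i$, and $|x-z_i|\le k+t+\theta/2$, then $|T_t(x)-z_i|\le\max(\gamma,|x-z_i|-4)$.
\item[(ii)] Under $Q^t$, the members of cluster $i$ with $|X_t-z_i|>u$ have mass at most $m_ip^{u-2}$.
\item[(iii)] $\sigma_t\le p^{g-30}+CH+Che^{-cp^{12}t}$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue by induction on $t$. By (i) at earlier times, members stay on their side of the border, and $|Y_s-z_i|$ obeys \eqref{rec} with error $2\gamma$. Lemma \ref{lem:count} gives (ii), with the prepared tails used when $t<J$. Recent strays do not affect this, since they restart within distance $4$ and have mass less than $p^{10}m_i$. The same count shows that all but $O(\sqrt p\,m_i)$ of label $i$ has $|Y_t-z_i|\le2\gamma$. We again call this part the core.

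Let $x$ be as in (i), and put $u=(|x-z_i|-\rho)_+$. Core agents that have since been idle $\lceil u\rceil\le t$ times give the window of $x$ an active mass at least
\begin{equation}\label{layer}
cm_ip^{u+1}.
\end{equation}
Members farther than $u+4$ from $z_i$ have mass at most $m_ip^{u+2}$. If $x$ lies between the clusters, \eqref{layer} is at least $cp^{g-\rho-9}$. The other cluster then contributes at most $p^{g-\rho+7}$ to the window, and the strays contribute less. If $x$ is on the outer side, its window either contains a third of the core or contains only members. For cheap flows the errors in \eqref{hell} are negligible, because $h\ll p^{g-\rho+7}$ and the outer sides have length at most $k$. Hence $|T_t(x)-z_i|\le u+5$, which proves the bound in (i) for $|x-z_i|>k-2$.

For smaller distances the window contains the whole core. Then $T_t(x)$ and $z_i(t+1)$ are within $o(1)$ of the mean of $X_t$ over the core. This mean differs from $z_i$ by $o(1)$, apart from a push of at most $(3\gamma)^2/4$ away from a wall. This proves (i). If $\zeta_i\ge k-3$, then (ii), (iii) and \eqref{hell} give the sharper bounds
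\begin{equation}\label{sharp}
z_i(t+1)-z_i(t)=O(p^{300}),\qquad T_t(x)-z_i=O(p^{300})\quad\text{for }|x-z_i|\le k/2 .
\end{equation}

By (ii), at most $Cp^{g-14}+Ch_t$ of mass becomes stray per step. After time $J$, a resampled stray leaves the border within $12$ idle steps with probability at least $cp^{12}$. If it then stays active, it visits a cluster, by (i). So in each block of $J$ steps $\sigma$ is multiplied by at most $1-cp^{12}$. It is increased by at most $Cp^{g-14}$, plus $C$ times the sum of $h_s$ over the block. By \eqref{sharp}, and since masses change by at most $\sigma_t$ per step, $g$ changes by $O(p^{300})$ per step. Summing over blocks proves (iii).
\end{proof}

Let $t\ge2J$. The \emph{depth} of a member is its number of idle steps among the last $J$. A member of depth $d$ is \emph{fresh} if these are the last $d$ steps. Masses divided by $m_i$ are called \emph{relative}. Present and recent strays have relative mass $O(p^{k+65}+h)$. Apart from them, Lemma \ref{lem:count} gives the following description under $Q^t$:
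\begin{equation}\label{desc}
\parbox{0.86\textwidth}{Depth $d$ has relative mass $O(p^d)$ and lies within $d+1+\theta/4$ of $z_i$. Unless fresh, it lies within $d+\theta/4$. Fresh depth $d$ has relative mass $p^d(1+O(p))$, and has made $d+1$ truncated noise steps from within $\theta/4$ of $z_i$.}
\end{equation}
When \eqref{sharp} applies, each $\theta/4$ may be replaced by $O(p^{300})$.

Let $F$ be the displacement $z_i(t+1)-z_i(t)$ minus the mean noise of label $i$, counted positive away from the nearest wall. The next lemma shows that a wall holds a cluster at distance $k-1$.

\begin{lem}\label{lem:force}
Let $t\ge3J$. Up to an error $C(\sqrt{h_t}+h)$,
\begin{enumerate}
\item[(a)] $F\ge cp^{k-2}$ if $\zeta_i\le k-1-\gamma$;
\item[(b)] $F=p^{k-1}\Phi(\zeta_i)+O(p^k)$ if $\zeta_i\ge k-1+\gamma$, where $\Phi$ is continuous, independent of $p$, negative on $[k-1,k)$ and zero on $[k,\infty)$;
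\item[(c)] $|F|\le p^{k+55}$ if $\zeta_i\ge k+60$.
\end{enumerate}
\end{lem}

\begin{proof}
We compute under $Q^t$. Windows of members of depth at most $k-1$ have relative mass at least $1/3$, so by \eqref{hell} this causes only the stated error. The window of a member of depth $d$ contains a relative mass at most $p^{2r_i-d-k-5}\le p^{k+185-d}$ of the other cluster. For (a) and (b) we may therefore ignore the other cluster, the strays, and depths $d\ge k$, at an error $O(p^k+h)$.

Let $\phi$ be the relative law of the positions of the remaining active members, $\bar x$ its mean, and $W(x)$ the $\phi$-mass of the window of $x$. The displacement has two parts: the push of the wall through truncation, and the effect of averaging. The latter is
\begin{equation}\label{pairs}
\int(T_t(x)-\bar x)\,d\phi(x)=-\iint_{|x-x'|>\rho}\frac{x'-\bar x}{W(x)}\,d\phi(x)\,d\phi(x').
\end{equation}
By \eqref{desc}, only pairs with depths $d+d'\ge k-1$ contribute, so \eqref{pairs} is $O(p^{k-1})$. In case (a), fresh members of depth $k-2$ hit the wall and give a push of at least $cp^{k-2}$. This proves (a).

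In case (b), up to $O(p^k)$ only fresh pairs with $d+d'=k-1$ matter. Without a wall their contributions cancel by symmetry. The wall affects only the last noise of depth $k-1$, and this depth is paired with depth $0$, which is uniform on $z_i+[-1,1]$. Consider an agent at distance $s\le k$ on the side of the wall. It is out of range of a fraction $u=(s-\rho+1)_+/2$ of depth $0$. Its two roles, $x'$ and $x$, contribute to \eqref{pairs}, in the direction away from the wall,
\[
su+\frac1{1-u}\int_{-1}^{2u-1}\frac{x\,dx}2=(s-1)u=:R(s).
\]
With $S$ a sum of $k$ independent uniform noises, (b) therefore holds with
\[
\Phi(\zeta)=\E\big[(S-\zeta)_+-R(S)+R(\min(S,\zeta))\big].
\]
This vanishes for $\zeta\ge k$. For $k-1\le\zeta<k$ put $\zeta'=\max(\zeta,\rho-1)$. Then $R(S)-R(\min(S,\zeta))\ge\frac{k-2}2(S-\zeta')_+$. In this range $\E(S-\zeta)_+$ is proportional to $(k-\zeta)^{k+1}$, and $(1-\theta)^{k+1}\ge1/2$. Hence $\Phi(\zeta)\le(1-\frac{k-2}4)\E(S-\zeta)_+<0$.

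In case (c) the flow is gentle. Keep all depths $d\le k+55$. These do not reach a wall, and by \eqref{layer} their windows have $W\ge cp^{(d-k+3)_+}$. Ignoring all other agents thus changes $F$ by $O(p^{k+56})$, and it remains to bound \eqref{pairs}.

By \eqref{sharp}, at each time $s\in[t-J,t]$ the relative law of the members is within total variation $O(p^{300})$ of a law symmetric about $z_i(t)$. For $|x-z_i|\le k+57$ the window has relative mass at least $cp^{58}$, of which $O(p^{130})$ belongs to other agents. In this range $T_s$ therefore commutes with reflection about $z_i(t)$ up to $O(p^{70})$, and $W$ is symmetric up to a factor $1+O(p^{70})$.

Fix the activities of an agent, and start at the return given by Lemma \ref{lem:count}. A discrepancy $O(p^{70})$ between its path and a mirror path can be cancelled by coupling the next noises, except with probability $O(p^{70})$. So the conditional law of $X_t$ is symmetric up to total variation $O(p^{70})$. The integral \eqref{pairs} vanishes for symmetric laws, and each contributing pair of depths has weight $Cp^{d+d'}/W\le Cp^{k-3}$. The asymmetry thus contributes $O(p^{k+67})$, which proves (c).
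\end{proof}

We next find distances at which the smaller cluster gains mass.

\begin{lem}\label{lem:flux}
There is $C_0$, depending only on $k$, with the following property. Fix integers $100\le\ell\le k$ and $0\le j\le k$, and numbers $0<s_0<s_1<1-\theta$. Suppose that for $3J\le t_1\le t\le t_2$
\begin{equation}\label{geom}
|z_2-z_1|=2k+2\ell+j+3-s\ \text{ with }s\in[s_0,s_1],\qquad m_2\theta^{\ell+1}\ge C_0p^{j+1}(s_1+\theta)^{\ell+j+2}.
\end{equation}
Then
\begin{equation}\label{flux}
m_2(t_2)-m_2(t_1)\ge p^{k+\ell+1}\sum_{t_1\le t<t_2}\big(C_0^{-1}s_0^{4k}m_1p^j-C_0m_2\big)-Cp\big(m_2(t_1)+m_2(t_2)\big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{geom}, $r_2\ge k+\ell$. We first show that $|Y_t-z_2|$ obeys \eqref{rec}, with error $O(p^{300})$, while $X_t$ is in the zone $|x-z_2|\le k+\ell+1+p$. Only points of the border need attention.

A sum of $d+1$ uniform noises exceeds $d+1-u$ with probability $(u/2)^{d+1}/(d+1)!$ for $0\le u\le2$. The window of such a point $x$ extends to within $\ell+1-\theta+p$ of $z_2$. So it contains a mass at least $c_km_2p^\ell\theta^{\ell+1}$ of fresh depth $\ell$ from cluster $2$. It stays at least $\ell+j+2-s-\theta-p$ from $z_1$. By \eqref{desc}, it contains at most $C_kp^{\ell+j+1}(s_1+\theta)^{\ell+j+2}$ of cluster $1$. Here $c_k,C_k$ depend only on $k$. The strays, the errors in \eqref{hell}, and the members of cluster $2$ beyond distance $\ell+3$ amount to $o(m_2p^\ell)$. For large $C_0$, nine tenths of the active mass in the window thus lie within $\ell+3$ of $z_2$. Since $|x-z_2|\ge k+\ell-10$, the agent moves toward $z_2$ by at least $0.9(k-13)-0.1\rho\ge4$, as required.

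Now assign each agent to the cluster of its last visit at which it was active. This changes $m_2$ by a factor $1+O(p)$. By Lemma \ref{lem:count}, an agent that makes an active visit to cluster $2$ makes its next one there too, unless it is idle at least $k+\ell+1$ times in the next $J$ steps. This gives the negative term of the sum.

For the positive term, let an agent make an active visit to cluster $1$ and then be idle $k+\ell+j+1$ times. Let its $k+\ell+j+2$ noises sum to at least $k+\ell+j+2-s_0/2$ in the direction of $z_2$. It is then in the zone, and if it stays active it joins cluster $2$. The mass of such agents is at least $c_ks_0^{4k}m_1p^{k+\ell+j+1}$ per step.

Excursions in progress at $t_1$ or $t_2$ give the last term of \eqref{flux}. For cheap flows \eqref{hell} costs a factor $2$ and a total $CH$, which this term absorbs.
\end{proof}

\subsection{Stability and creation of two camps}

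Call $k-1$ and $\Lambda-k+1$ the \emph{pins}. Suppose that the two centers lie within $6\gamma$ of the two pins. By \eqref{par}, the first condition in \eqref{geom} holds with
\begin{equation}\label{final}
\ell=N-2k,\qquad j=0,\qquad s_0=\theta/2,\qquad s_1=1-3\theta/2 .
\end{equation}
The second holds whenever $m_2\ge p^{2/3}$. Fix $m_*\in(0,1/10)$ so small that the summand in \eqref{flux} is then at least a positive constant whenever $m_2\le4m_*$. The same holds with the clusters exchanged.

Let $\kappa>0$ be small and put $h=\kappa p^{k-1}$. Let $\mathcal K$ be the compact set of prepared laws with remainder of mass at most $h$, with $m_1,m_2\ge2m_*$, and with centers within $4\gamma$ of the two pins.

\begin{lem}\label{lem:trap}
There are $\kappa=\kappa(\epsilon,k,\theta)>0$ and $T=T(p)$ with the following property. For every flow from $\mathcal K$ of length $T$ and cost at most $\kappa^2p^{k-1}$, the law of $Y_T$ is in the interior of $\mathcal K$. Moreover, at all times $Y_t$ gives mass more than $m_*/2$ to the open interval of radius $1$ about each pin.
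\end{lem}

\begin{proof}
Follow the flow while $m_i\ge m_*$ and the centers are within $6\gamma$ of the pins. It is then cheap, and in the first $3J$ steps the masses and centers change by $o(1)$. Over any $\tau$ steps, the mean noise and the errors of Lemma \ref{lem:force} add up to at most
\[
C\sum(\sqrt{h_t}+h)\le C\sqrt{\tau H}+C\tau h\le C\kappa(1+\tau p^{k-1}).
\]
When a center is more than $\gamma$ from its pin, Lemma \ref{lem:force} gives a drift of at least $cp^{k-1}$ toward the pin. Choose $\kappa$ with $C\kappa<\min(c,\gamma)/2$. Then the centers stay within $5\gamma$ of the pins, and within $2\gamma$ after time $Cp^{1-k}$.

Apply \eqref{flux} to each time interval on which $m_i\le4m_*$. It shows that $m_i\ge2m_*-o(1)$ always, and that $m_i\ge3m_*$ at time $T=\lceil Cp^{-k-\ell-1}\rceil$, with $\ell$ as in \eqref{final}. So the flow is followed up to $T$, and the cores give the second assertion.

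At time $T$ let $\mu_i$ consist of the members of depth at most $k-1$ that were not recently strays. By Lemma \ref{lem:shape}(iii) and \eqref{hell}, the rest has mass at most $Cp^k+C\kappa h+o(h)\le h/2$ for small $\kappa$. By Lemma \ref{lem:count} and \eqref{sharp}, the prepared bounds hold with $\gamma/2$ in place of $\gamma$ and with an extra factor $1/2$. All conditions defining $\mathcal K$ thus hold with room to spare. Any law close enough in the Prokhorov metric inherits them, if its unmatched mass is put in the remainder.
\end{proof}

\begin{lem}\label{lem:grow}
From every law in $\mathcal S$ some flow reaches the interior of $\mathcal K$ at cost at most $(C\eta+o(1))p^{k-1}$. Its length is bounded uniformly over $\mathcal S$.
\end{lem}

\begin{proof}
Lemmas \ref{lem:sweep} and \ref{lem:reset} lead to one prepared cluster. We show that the rest costs $o(p^{k-1})$.

\emph{Pinning the cluster.} While $\zeta_1>k-1/2$, apply the tilt $p^{k-1/2}$ toward the nearest wall, say the left one. By Lemma \ref{lem:force}(b) this lasts $O(p^{1/2-k})$ steps, so it costs $O(p^{k-1/2})$. Without a tilt, Lemma \ref{lem:force}(a),(b) then bring the center to within $\gamma$ of $k-1$. The hypotheses of Lemma \ref{lem:reset} now hold with $A_t=z_1(t)$. Use it to create a cluster of mass $p^k$ near $4k+201$. From here on the flow is gentle, only label $2$ is tilted, and $z_1$ stays within $2\gamma$ of $k-1$.

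\emph{Moving and holding the second cluster.} Let $m_2\le2p^{1/2}$. By Lemma \ref{lem:force}(b), a tilt $\pm p^{k-5/4}$ moves $z_2$ to within $o(1)$ of a prescribed point, along any path on which \eqref{sep} holds and $\zeta_2\ge k-1+\gamma$. This takes $O(p^{5/4-k})$ steps and costs $O(m_2p^{k-5/4})=O(p^{k-3/4})$. By Lemma \ref{lem:shape}(iii), $m_2$ changes by a factor $1+o(1)$. If $\zeta_2\ge k+60$, then by Lemma \ref{lem:force}(c) a tilt $\pm p^{k+54}$ toward the prescribed point holds $z_2$ there. Holding it for $O(p^{-k-101})$ steps costs $O(p^{k+7})$.

\emph{Growth.} Take $\ell=100$ in Lemma \ref{lem:flux}. Choose $b\in(0,1)$, depending only on $k$, so that for $s_0=1/4$, $m_1\ge1/2$ and $m_2\le2bp^j$ the summand in \eqref{flux} is at least $cp^j$. We run stages $j=k-1,\dots,0$. Stage $j$ starts with $bp^{j+1}/2\le m_2\le2p^{j+1}$ and has two parts.

First move cluster $2$ so that $s\in[\theta/2,2\theta]$ in \eqref{geom}, and hold it. The second condition in \eqref{geom} holds for all $m_2\ge bp^{j+1}/4$, provided that
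\[
b/4\ge C_0\,3^{k+101}\theta .
\]
Since $b$ and $C_0$ depend only on $k$, this is true for small $\theta$. While $m_2\le2p^{j+1/2}$, the summand in \eqref{flux} is at least $cp^j$. So $m_2$ stays above $bp^{j+1}/4$ and reaches $p^{j+1/2}$.

Second, if $j\ge1$, move cluster $2$ so that $s\in[1/4,3/4]$, and hold it. The second condition in \eqref{geom} now holds because $m_2\gg p^{j+1}$. By \eqref{flux}, $m_2$ reaches $bp^j$.

Each holding period lasts $O(p^{-k-101})$ steps. Throughout, $r_i\ge k+95$, and $\zeta_2\ge\Lambda-4k-210\ge k+60$ by \eqref{par}. After the last stage $m_2=(1+o(1))p^{1/2}$.

\emph{The second camp.} Move cluster $2$ to within $2\gamma$ of the right pin, which only increases $r_1$ and $r_2$, and stop tilting. Lemma \ref{lem:force} keeps both centers in place. By \eqref{final} and \eqref{flux}, $m_2$ grows to $3m_*$ at no cost. As at the end of the proof of Lemma \ref{lem:trap}, the law is then in the interior of $\mathcal K$.
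\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:main}:}
Put $H=\kappa^2p^{k-1}$. Choose $\eta<m_*/2$, independent of $p$, so that the cost in Lemma \ref{lem:grow} is less than $H/4$ for small $p$.

Suppose that $x(t)$ is $\eta$-synchronized. With probability at least $1/2$, at least $(1-2\eta)n$ agents of its majority are active. They all see each other, so their new values are within $2\Lambda\eta$ of their mean. The empirical law of $y(t+1)$ is then in $\mathcal S$. By Lemmas \ref{lem:ldp}(a) and \ref{lem:grow}, there is $T_1$, independent of $n$, such that the empirical law enters $\mathcal K$ by time $t+T_1$ with probability at least $\frac12e^{-Hn/4}$. By Lemmas \ref{lem:ldp}(b) and \ref{lem:trap}, applied to successive blocks of $T$ steps, the state then stays $\eta$-polarized for $R=\lfloor e^{Hn}/2\rfloor$ steps with probability at least $1/2$.

Start the chain from $\pi$. Let $B_t$ be the event that $x(t)$ is $\eta$-synchronized and that $x(s)$ is $\eta$-polarized for all $s\in[t+T_1,t+R]$. Then
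\[
\mathbb P\{B_t\}\ge\tfrac14e^{-Hn/4}\,\pi\{\eta\text{-synchronized}\}.
\]
No state has both properties, so at most $T_1$ of the events $B_0,\dots,B_{R-T_1}$ occur together. Each of them implies that $x(R)$ is $\eta$-polarized. Hence, for large $n$,
\[
\pi\{\eta\text{-polarized}\}\ge\frac{R-T_1}{4T_1}\,e^{-Hn/4}\,\pi\{\eta\text{-synchronized}\}\ge e^{Hn/2}\,\pi\{\eta\text{-synchronized}\}.
\]
This is the theorem with $c=\kappa^2/2$.\hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{cor}:}
The second statement follows from Theorem \ref{thm:main}. For the first, fix $n$. When $p=0$ the set $\{\Delta=0\}$ is absorbing, since $2\delta\le\epsilon$. By the Doeblin bound of Section \ref{sec:model}, it is reached within $L$ steps with probability tending to $1$ as $L\to\infty$, uniformly in the initial state. When $p>0$, some agent is idle during $L$ given steps with probability at most $nLp$. Let $p\to0$ and then $L\to\infty$.\hfill$\Box$

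\begin{rem}
Theorem \ref{thm:main} does not conflict with the quasi-synchronization in mean of \cite{SWCS}, where $n$ is fixed before $\delta$ is chosen. Nor is it explained by the stragglers of a single cluster. By Lemma \ref{lem:shape}(ii), their fraction tends to $0$ with $p$, while $\eta$ does not.
\end{rem}

\section{Conclusions and discussions}\label{sec:concl}

For $\epsilon\in(1/6,1/5)$ and the noise amplitudes of Theorem \ref{thm:main}, the noise that permanently synchronizes the HK model fails to synchronize a large population once agents occasionally miss a round. Control strategies based on noise therefore cannot, in general, be carried over from synchronous to nearly synchronous systems uniformly in $n$.

Each restriction has a specific role in the proof. The bound $\epsilon<1/5$ leaves room to grow the second cluster away from the wall. The bound $\epsilon>1/6$ ensures that no cheaply created third cluster can survive between the camps. The conditions on $\delta$ make the exchange of agents favor the smaller cluster. We do not know whether any of them is necessary.

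We have not identified the limit of the stationary law, and in particular we have not shown that $\pi\{\eta\text{-polarized}\}\to1$. The values of $\delta$, $\eta$ and $p_0$ given by the proof are very small and $n_0$ is very large, so the size of the effect at moderate parameters is open. The argument uses the normalized HK average and truncation at the boundary, and it does not cover the DW model.

\section*{Appendix}

\emph{Proof of Lemma \ref{lem:ldp}:}
Following an idea of Tanaka \cite{Tanaka}, regard the $n$-agent system as the flow $Q_n$ given by the empirical law of the agents' initial values, noises and activities. By compactness it suffices to treat sequences of initial states whose empirical laws converge to some $\mu\in\mathcal K$. We use Sanov's theorem for independent variables with convergent deterministic initial data \cite{DG}. It states that $Q_n$ satisfies a large deviation principle with speed $n$, whose rate is the cost of $Q$ if $Y_0$ has law $\mu$, and $+\infty$ otherwise.

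We claim that the laws of the $Y_t$ depend continuously on $Q$ at every flow of finite cost. Let $Q_m\to Q$, and realize the convergence almost surely by Skorokhod's theorem. Suppose that $Y_t$, and hence $X_t$, converges almost surely. Under $Q$ the variable $X_t$ has no atoms except at the walls. So almost surely $X_t\pm\rho$ are not atoms, and on $\{a_t=1\}$ the window of $X_t$ has positive active mass. The numerator and denominator of $T_t(X_t)$ therefore converge, and so does $Y_{t+1}$. The claim follows by induction.

In case (a), a whole neighborhood of the given flow has its laws in $\mathcal O$, and the lower bound applies. In case (b), consider the closure of the set of flows whose laws are not in $\mathcal O$. By the claim it contains no flow from $\mu$ of cost at most $H$. This closure is compact and the rate is lower semicontinuous, so the infimum of the rate over it exceeds $H$. The upper bound finishes the proof.\hfill$\Box$

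\end{document}
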